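\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\agentSet}{\mathcal{N}}
\newcommand{\projSet}{\mathcal{P}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\eps}{\varepsilon}

\title{An extra $\eps$ of the budget gives an $O(1/\eps)$-approximate core in approval-based PB with submodular satisfaction, and this is tight for cost satisfaction and for the share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approval-based participatory budgeting (PB), the core can be empty for the cost satisfaction function and for many of its relatives. In this paper, I study how much extra money it takes to restore stability. For every submodular satisfaction function and every $\eps>0$, I give an efficient rule that spends at most $1+\eps$ times the budget and ensures that no group can use its share of the original budget to improve the satisfaction of all its members by a factor of more than $9+12/\eps$. There is no additive error and no `up to one project' clause. With cardinal ballots, no finite factor is possible for any $\eps<1$. I also show that the order $1/\eps$ is optimal as $\eps\to0$ for the cost satisfaction function, for the additive square root and log functions, and for the share. Finally, for every additive satisfaction function, four times the budget suffices to rule out all deviations, however small the gain. The best factor known before was $6.24$. Whether $4$ can be lowered remains open.
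\end{abstract}

\section{Introduction}

Among the proportionality axioms for multiwinner voting and participatory budgeting (PB) \citep{Survey}, the core is one of the most demanding. It requires that no group of voters can take its share of the budget and buy something that all of its members prefer to the outcome. It was defined for multiwinner voting by \citet{ABCEFW17} and for PB by \citet{FGM16} and \citet{FMS18}. Recently, \citet{BGP26} proved that the core is never empty if voters submit approval ballots and all projects have the same cost.

For unequal costs, the picture is different. It was known that cardinal ballots can produce an empty core by encoding a Condorcet cycle \citep{FMS18,PPS21}. Approval ballots cannot encode such a cycle on single projects, because all supporters of a project derive the same satisfaction from it. Nevertheless, \citet{Maly23} showed that the core can be empty for the cost satisfaction function, for a large class of related functions, and for the share. His examples are only slightly unstable, which leaves two questions. How far from the core can an approval-based instance be? And does the absence of Condorcet cycles help at all?

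There are two standard ways to measure the distance to the core (see, e.g., \citealp{PeSk20}). We can disregard a deviation unless every member gains by a factor of more than $\alpha$, or we can disregard it unless the group is $\beta$ times as large as it would need to be. The latter amounts to spending $\beta$ times the budget from which the entitlements are computed. Allowing both gives the \emph{$(\alpha,\beta)$-core}.

For $\beta=1$, the known constant-factor guarantees for PB grant every voter one more project for free. This applies to the results of \citet{MSWW22} and to the theorem of \citet{Sko26} that the core up to one project is non-empty for additive utilities. Under cost satisfaction, the free project can be worth as much as the whole budget. For $\alpha=1$, \citet{JMW20} achieved $\beta=32$ for arbitrary monotone preferences, and \citet{SoNg26} achieved $\beta=6.24$. To my knowledge, no better factor is known for cost satisfaction. \citet{JMW20} also showed that no $\beta<2$ can be guaranteed if voters rank the $m$ projects and judge a set by its best element. Giving utility $(2\alpha m)^{-r}$ to the project of rank $r$ turns every strict improvement in their example into an improvement by a factor of more than $\alpha$. Hence, with additive cardinal ballots, the $(\alpha,\beta)$-core can be empty for every $\beta<2$, no matter how large $\alpha$ is.

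In this paper, I show that this barrier disappears for approval ballots, and I determine the resulting trade-off up to constant factors. Let $\beta^*(\alpha)$ be the infimum of all $\beta\ge1$ for which the $(\alpha,\beta)$-core is always non-empty. For the cost satisfaction function, the additive square root and log functions, and the share,
\[
\beta^*(\alpha)=1+\Theta(1/\alpha)\qquad\text{for all }\alpha\ge1 .
\]
This follows from three results. For additive satisfaction functions, the $(1,4)$-core is non-empty (Theorem~\ref{thm:exact}). For submodular satisfaction functions, which include all the concrete functions listed by \citet{Maly23}, an allocation in the $(9+12/\eps,1+\eps)$-core can be found efficiently (Theorem~\ref{thm:main}). For the four functions named above, the $(\alpha,1+1/(200\alpha))$-core can be empty for every integer $\alpha\ge1$ (Theorem~\ref{thm:lower}).

The positive results exploit that a satisfaction function orders the projects in the same way for all voters. They also use some known ideas. Stability is certified by personal prices, as in a Lindahl equilibrium \citep{FGM16}. One step is a weighted form of Phragm\'en's rule, and its guarantee is the counterpart of the theorem of \citet{LiWa26} that this rule achieves $\beta=2$ for unit costs. Setting part of the budget aside to bound later marginal prices is a technique from online allocation \citep{BGHJMS23}. The constant $4$ relies on the theorem of \citet{Sko26}. All other proofs are self-contained.

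The paper proceeds as follows. After the preliminaries, I treat additive satisfaction functions and $\alpha=1$. This introduces the first two phases of the rule. Then I add a third phase, which brings the extra budget down to $\eps$. The last section contains the lower bound.

\section{Preliminaries}

We use the notation of \citet{Maly23}. A PB instance $I=\langle\projSet,c,b\rangle$ consists of a finite set of projects $\projSet$, a cost function $c:\projSet\to\mathbb{R}_{>0}$ and a budget $b>0$. For a function $f$ on projects and a set $P$, we write $f(P)=\sum_{p\in P}f(p)$. A budget allocation $\pi\subseteq\projSet$ is \emph{feasible} if $c(\pi)\le b$. Every voter $i\in\agentSet=\{1,\dots,n\}$ submits an approval ballot $A_i\subseteq\projSet$. The voters who approve $p$ are its \emph{supporters}. We denote them by $\agentSet_p$ and assume $\agentSet_p\neq\emptyset$.

Following \citet{BFLMP23}, a \emph{satisfaction function} for a given instance and profile is an inclusion-monotonic map $\sat:2^\projSet\to\mathbb{R}_{\ge0}$ that vanishes exactly on the empty set. The satisfaction of voter $i$ is $\sat_i(\pi)=\sat(\pi\cap A_i)$. We call $v(p)=\sat(\{p\})$ the \emph{value} of $p$ and write
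\[
\Delta_i(p\mid\pi)=\sat_i(\pi\cup\{p\})-\sat_i(\pi).
\]
The function $\sat$ is \emph{additive} if $\sat(P)=v(P)$ for all $P$. It is \emph{submodular} if $\sat(P\cup\{p\})-\sat(P)$ never increases when $P$ grows. In that case, $\Delta_i(p\mid\pi)$ is at most $v(p)$ and never increases when $\pi$ grows. The usual examples \citep{TaFa19,LMR21,BFLMP23} are the following.
\begin{itemize}
\item \textbf{Additive cost-based functions} have the form $\sat(P)=\sum_{p\in P}g(c(p))$. We obtain the cost satisfaction function for $g(x)=x$, the cardinality satisfaction function for $g(x)=1$, and the additive square root and log functions for $g(x)=\sqrt{x}$ and $g(x)=\ln(1+x)$.
\item \textbf{The share} is the additive function with $v(p)=c(p)/|\agentSet_p|$.
\item \textbf{The Chamberlin--Courant function}, which is $1$ on all non-empty sets, is submodular. So are $\sqrt{c(P)}$ and $\ln(1+c(P))$.
\end{itemize}

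\begin{definition}[The $(\alpha,\beta)$-Core]
Let $\alpha,\beta\ge1$. A feasible budget allocation $\pi$ is in the \emph{$(\alpha,\beta)$-core$[\sat]$} if there is no non-empty group $N\subseteq\agentSet$ and set $P\subseteq\projSet$ such that
\[
\frac{|N|}{n}\ge\beta\cdot\frac{c(P)}{b}
\qquad\text{and}\qquad
\sat_i(P)>\alpha\cdot\sat_i(\pi)\ \text{ for all } i\in N .
\]
\end{definition}

The $(1,1)$-core is the usual core, and the $(\alpha,\beta)$-core can only grow with $\alpha$ and $\beta$. In Sections~\ref{sec:additive} and~\ref{sec:submodular}, we fix the set function $\sat$ and then choose the unit of money so that $b=\beta n$. Thus we may spend $\beta n$, while a group $N$ can afford $P$ if and only if $|N|\ge c(P)$. A rule is \emph{efficient} if it needs only polynomially many arithmetic operations, comparisons and evaluations of $\sat$.

\section{Additive satisfaction functions}\label{sec:additive}

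We begin with the case in which every gain counts, however small it is.

\begin{theorem}\label{thm:exact}
Let $\sat$ be additive. Then the $(1,4)$-core$[\sat]$ of every PB instance is non-empty. Moreover, an allocation in the $(1,35/6)$-core$[\sat]$ can be found efficiently.
\end{theorem}

The theorem carries over to $\sqrt{c(P)}$ and $\ln(1+c(P))$, as they induce the same preferences as the cost satisfaction function. The efficient rule has two phases, with parameters $s,t>0$. Since we will need them again, we describe them for an arbitrary submodular $\sat$.

\paragraph{Phase 1: the sweep.}
Order the projects by non-increasing value, and write $q\prec p$ if $q$ comes before $p$. Every voter starts with one divisible token, which is worth $s$ units of money. We go through the projects in order. Let $r_i(p)$ be the part of her token that voter $i$ still holds when we reach $p$. If $\sum_{i\in\agentSet_p}r_i(p)\ge c(p)/s$, we buy $p$. We then collect $c(p)/s$ tokens from the supporters of $p$, exhausting one supporter after the other.

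Let $\pi_1$ be the set of projects bought, and let $w_{ip}$ be the amount that $i$ hands over for $p$. This amount is zero unless $p\in\pi_1\cap A_i$. We have $c(\pi_1)\le sn$ and
\begin{gather}
r_i(p)+\sum_{q\prec p}w_{iq}=1\quad\text{for all $i$ and $p$},\label{eq:token}\\
\sum_{i\in\agentSet}w_{ip}=\frac{c(p)}{s}\ \text{ for }p\in\pi_1,
\qquad
\sum_{i\in\agentSet_p}r_i(p)<\frac{c(p)}{s}\ \text{ for }p\notin\pi_1.\label{eq:sweep}
\end{gather}
We call a pair $k=(i,q)$ with $w_{iq}>0$ an \emph{account} of \emph{weight} $w_k=w_{iq}$. The weights sum to at most $n$. The account $(i,q)$ will only care about projects that come after $q$. For these, an error of one project is made up for by $q$ itself.

\paragraph{Phase 2: Phragm\'en's rule on accounts.}
We start with $\pi=\pi_1$. The \emph{interest} of the account $k=(i,q)$ in a project $p\notin\pi$ is $\Delta_i(p\mid\pi)/v(q)$ if $q\prec p$, and $0$ otherwise. Interests lie in $[0,1]$ and never increase as $\pi$ grows.

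Every account has a balance $y_k$, which starts at $0$ and grows at rate $1$ during the time interval $[0,t]$. An account with interest $\xi$ in $p$ offers $w_k\xi y_k$ for it. As soon as the offers for some $p\notin\pi$ sum to $c(p)$, we add $p$ to $\pi$ and reduce each balance $y_k$ by $e_k(p)=\xi y_k$. Ties are handled one project at a time. Offers rise continuously between purchases and do not rise at a purchase. Hence the offers for a project never exceed its cost.

Let $\pi_2$ be the set bought in this phase and let $\pi_0=\pi_1\cup\pi_2$. For $p\in\pi_2$, let $\xi_k(p)$ be the interest of $k$ in $p$ when $p$ is bought. For $p\notin\pi_0$, let it be the interest at the end. Let $\bar y_k$ be the average of $y_k$ over $[0,t]$. The purchase condition and the time average of the offers give
\begin{equation}\label{eq:prices}
\sum_k w_ke_k(p)=c(p)\ \text{ for }p\in\pi_2,
\qquad
\sum_k w_k\bar y_k\xi_k(p)\le c(p)\ \text{ for }p\notin\pi_0 .
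\end{equation}
As $e_k(\pi_2)\le t$, we also have $c(\pi_2)\le tn$.

\begin{lemma}\label{lem:average}
For every account $k$ and every $Q\subseteq\pi_2$,
\[
\bar y_k\,\bigl(1+\xi_k(Q)\bigr)\ge\frac{\bigl(t-e_k(\pi_2\setminus Q)\bigr)^2}{2t}.
\]
\end{lemma}

\begin{proof}
We may ignore purchases with $\xi_k(p)=0$, as they do not affect $k$. Between purchases, $y_k^2$ grows at rate $2y_k$, so its total growth is $2t\bar y_k$. When $p$ is bought with interest $\xi\in(0,1]$, it drops by $(2\xi-\xi^2)y_k^2\ge\xi y_k^2=e_k(p)^2/\xi$. Let $y$ be the final balance. By the Cauchy--Schwarz inequality,
\[
2t\bar y_k\ge y^2+\sum_{p\in Q}\frac{e_k(p)^2}{\xi_k(p)}\ge\frac{(y+e_k(Q))^2}{1+\xi_k(Q)} .
\]
The claim follows from $y+e_k(\pi_2)=t$.
\end{proof}

For the constant $4$, we replace Phase~2 by the following result \citep[Theorem~1]{Sko26}. Suppose that $n'$ voters have additive utilities with $u_i(p)\in[0,1]$, none of them identically zero, and let $b'>0$. Then there is a set $W$ with $c(W)\le b'$ such that, for every non-empty group $S$ and every set $P$ with $c(P)\le b'|S|/n'$, some $i\in S$ has $u_i(P)<u_i(W)+1$.

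\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Run Phase~1. For an account $k=(i,q)$, let $x_k(p)=v(p)/v(q)$ if $p\in A_i\setminus\pi_1$ and $q\prec p$, and let $x_k(p)=0$ otherwise. Call a set $W\subseteq\projSet\setminus\pi_1$ \emph{$\lambda$-safe} if, for every $P\subseteq\projSet$, the accounts with $x_k(P)\ge x_k(W)+1$ have total weight at most $\lambda c(P)$.

Let $W$ be $\lambda$-safe, and let $N$ be a non-empty group whose members all strictly prefer $P$ to $\pi_1\cup W$. We claim that
\begin{equation}\label{eq:combine}
|N|<(1/s+\lambda)\,c(P).
\end{equation}
For $i\in N$, the set $(P\cap A_i)\setminus\pi_1$ is non-empty. Let $p_i$ be its first element. By \eqref{eq:token},
\[
|N|=\sum_{i\in N}r_i(p_i)+\sum_{i\in N}\ \sum_{q\prec p_i,\ q\in P}w_{iq}+\sum_{i\in N}\ \sum_{q\prec p_i,\ q\notin P}w_{iq}.
\]
By \eqref{eq:sweep}, the first sum is less than $c(P\setminus\pi_1)/s$ and the second is at most $c(P\cap\pi_1)/s$. Consider an account $k=(i,q)$ in the third sum. All of $(P\cap A_i)\setminus\pi_1$ comes after $q$, and $q\in(\pi_1\cap A_i)\setminus P$. Hence
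\[
v(q)\,x_k(P)=\sat_i(P\setminus\pi_1)>\sat_i(W)+\sat_i(\pi_1\setminus P)\ge v(q)\bigl(x_k(W)+1\bigr).
\]
So the third sum is at most $\lambda c(P)$, which proves \eqref{eq:combine}.

Next, we show that $\pi_2$ is $(2/t)$-safe. By additivity, $\xi_k(p)=x_k(p)$ for all $p\notin\pi_1$. If $x_k(P)\ge x_k(\pi_2)+1$, then $\xi_k(P\setminus\pi_0)\ge1+\xi_k(\pi_2\setminus P)$. With $e=e_k(P\cap\pi_2)$, Lemma~\ref{lem:average} for $Q=\pi_2\setminus P$ gives
\[
e_k(P\cap\pi_2)+\bar y_k\,\xi_k(P\setminus\pi_0)\ge e+\frac{(t-e)^2}{2t}\ge\frac t2 .
\]
By \eqref{eq:prices}, the weighted sum of the left-hand sides over all accounts is at most $c(P)$. So $\pi_2$ is indeed $(2/t)$-safe. For $s=5/2$ and $t=10/3$, we have $1/s+2/t=1$ and $c(\pi_0)\le35n/6$. By \eqref{eq:combine}, $\pi_0$ is in the $(1,35/6)$-core.

Finally, let $s=2$. It suffices to find a $(1/2)$-safe set $W$ with $c(W)\le2n$, because then $\pi_1\cup W$ is in the $(1,4)$-core. Discard the accounts for which $x_k$ is identically zero. If none remain, take $W=\emptyset$. Otherwise, for a large integer $M$, replace each account $k$ by $\lfloor Mw_k\rfloor$ voters with utilities $x_k$. Apply Skowron's theorem to these $n'$ voters, the projects $\projSet\setminus\pi_1$ and the budget $b'=2n'/M\le2n$. We obtain a set $W_M$ such that, for every $P$, at most $Mc(P)/2$ of these voters have $x_k(P)\ge x_k(W_M)+1$. Some set $W$ equals $W_M$ for infinitely many $M$. Dividing by $M$ and passing to the limit shows that $W$ is $(1/2)$-safe.
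\end{proof}

\section{A small extra budget for submodular satisfaction functions}\label{sec:submodular}

We now come to the result that has no analogue for cardinal ballots.

\begin{theorem}\label{thm:main}
Let $\sat$ be submodular and let $\eps>0$. Then the $(9+12/\eps,\,1+\eps)$-core$[\sat]$ of every PB instance is non-empty, and an allocation in it can be found efficiently.
\end{theorem}

We run Phases~1 and~2 with very little money and spend the rest in an auction, in which voters bid in proportion to their relative gain. Stability will be immediate. The difficulty is that a voter may pay a full unit for one project and still has to bid on later ones. We will show that such excess payments cover only an $O(\eps)$ fraction of the cost of any project. The role of the first two phases is to provide the following bound.

\begin{lemma}\label{lem:floor}
For $p\notin\pi_0$, let $d_i(p)=\Delta_i(p\mid\pi_0)/\max\{v(p),\sat_i(\pi_0)\}$. Then
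\[
\sum_{i\in\agentSet}d_i(p)\le(1/s+2/t)\,c(p).
\]
\end{lemma}

\begin{proof}
Let $k=(i,q)$ be an account with $q\prec p$. The marginal gains of $i$ in Phase~2 sum to $\sat_i(\pi_0)-\sat_i(\pi_1)$, and $\sat_i(\pi_1)\ge v(q)$. Hence $v(q)(1+\xi_k(\pi_2))\le\sat_i(\pi_0)$. Lemma~\ref{lem:average} for $Q=\pi_2$ yields
\[
\bar y_k\,\xi_k(p)\ge\frac t2\cdot\frac{\Delta_i(p\mid\pi_0)}{v(q)(1+\xi_k(\pi_2))}\ge\frac t2\,d_i(p).
\]
We multiply \eqref{eq:token} by $d_i(p)\le1$ and obtain
\[
d_i(p)\le r_i(p)+\frac2t\sum_{k=(i,q),\ q\prec p}w_k\bar y_k\xi_k(p).
\]
Now sum over $i\in\agentSet_p$ and apply \eqref{eq:sweep} and \eqref{eq:prices}. All other voters have $d_i(p)=0$.
\end{proof}

\paragraph{Phase 3: the auction.}
This phase has a parameter $K>2$ and starts with $\pi=\pi_0$. Every project $p\notin\pi_0$ has an \emph{early call} at level $Kv(p)$ and a \emph{final call} at level $v(p)$. We process all calls in order of non-increasing level.
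\begin{itemize}
\item At the early call of $p$, a supporter $i$ is \emph{poor for $p$} if $\sat_i(\pi)<v(p)$ at that moment. If at least $2c(p)$ voters are poor for $p$, we add $p$ to $\pi$ and they split its cost equally. Each of them pays at most $1/2$.
\item At the final call of a project $p\notin\pi$, every supporter $i$ bids
\[
\min\Bigl\{1,\ \frac{\Delta_i(p\mid\pi)}{4K\,\sat_i(\pi)}\Bigr\},
\]
where the bid is $1$ if $\sat_i(\pi)=0$. If the bids sum to at least $c(p)$, we add $p$ to $\pi$ and split its cost so that nobody pays more than her bid.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=2+3/\eps$ and $s=t=1/(2K)$, so that $4K+1=9+12/\eps$. Run the three phases, which is clearly efficient. Let $\pi_3$ be the set bought in the auction and let $\pi=\pi_0\cup\pi_3$.

First, we show stability. Suppose that $\sat_i(P)>(4K+1)\sat_i(\pi)$ for all members of a non-empty group $N$. By monotonicity and submodularity, every $i\in N$ satisfies
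\[
\sum_{p\in P\setminus\pi}\Delta_i(p\mid\pi)\ge\sat_i(P)-\sat_i(\pi)>4K\,\sat_i(\pi).
\]
So her bids on $P\setminus\pi$ would sum to at least $1$ if they were computed from the final allocation. Her actual bids were computed from subsets of $\pi$ and were therefore at least as high. Every project in the non-empty set $P\setminus\pi$ failed at its final call. Hence $|N|<c(P\setminus\pi)$, and $N$ cannot afford $P$.

It remains to show that $c(\pi)\le(1+\eps)n$. Fix a voter $i$. Let $q_1,q_2,\dots$ be the projects in $A_i$ that are bought at their final calls, in this order. Let $u_j$ be her satisfaction just before $q_j$ is bought. Then
\begin{equation}\label{eq:order}
\sat_i(\pi_0)\le u_1\le u_2\le\cdots
\qquad\text{and}\qquad
u_j\ge v(q_1)\ge v(q_j)\ \text{ for }j\ge2 .
\end{equation}
Once a project $q\in A_i$ has been bought in the auction, the satisfaction of $i$ is at least $v(q)$, and all later early calls concern projects of value at most $v(q)$. Thus $i$ pays at no more than one early call, and only before $q_1$ is bought. We divide her payments into three types.

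\emph{Type 1: the payment at an early call, the payment for $q_1$, and the payments for all $q_j$ with $u_j<Ku_1$.} We claim that these sum to at most $1$. Suppose first that $u_j<Ku_1$ for some $j\ge2$, and take the largest such $j$. By \eqref{eq:order}, her marginal gains from $q_1,\dots,q_j$ sum to at most $u_j+v(q_j)\le2u_j<2Ku_1$. So she pays at most $2Ku_1/(4Ku_1)=1/2$ for these projects, and at most $1/2$ at an early call. If there is no such $j$, she makes at most two payments of this type, and a single one is at most $1$. If she pays both at the early call of some $p$ and for $q_1$, then $u_1\ge v(p)\ge v(q_1)/K$. In that case, the two payments are at most $1/2$ and $1/4$. This proves the claim.

\emph{Type 2: payments for $q_j$ with $j\ge2$ and $Ku_1\le u_j<Kv(q_j)$.} By \eqref{eq:order}, such a payment is at most $1/(4K)$. Moreover, $Kv(q_j)>u_j\ge v(q_1)$, so the early call of $q_j$ came before the final call of $q_1$. At that time, the satisfaction of $i$ was at most $u_1<v(q_j)$. Hence $i$ was poor for $q_j$. If a project $p$ is bought at its final call, then fewer than $2c(p)$ voters were poor for it. So the payments of this type that $p$ receives from all voters sum to at most $c(p)/(2K)$.

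\emph{Type 3: payments for $q_j$ with $j\ge2$ and $u_j\ge K\max\{u_1,v(q_j)\}$.} By submodularity and \eqref{eq:order}, such a payment is at most $d_i(q_j)/(4K^2)$. We have $1/s+2/t=6K$. So, by Lemma~\ref{lem:floor}, the payments of this type that a project $p$ receives sum to at most $3c(p)/(2K)$.

Adding up the three types gives $c(\pi_3)\le n+(2/K)\,c(\pi_3)$. Together with $c(\pi_0)\le(s+t)n=n/K$, this implies
\[
c(\pi)\le\Bigl(\frac1K+1+\frac{2}{K-2}\Bigr)n\le\Bigl(\frac\eps3+1+\frac{2\eps}{3}\Bigr)n=(1+\eps)n.\qedhere
\]
\end{proof}

\section{A matching lower bound for cost-based functions and the share}

Finally, we show that the dependence on $\eps$ in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\sat$ be the share, or let $\sat(P)=\sum_{p\in P}g(c(p))$ for a continuous function $g:\mathbb{R}_{>0}\to\mathbb{R}_{>0}$ for which the ratios $g(x)/g(y)$ are unbounded. Then, for every integer $\alpha\ge1$, there is a PB instance for which the $(\alpha,1+\frac{1}{200\alpha})$-core$[\sat]$ is empty.
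\end{theorem}

The condition on $g$ holds for $x$, $\sqrt x$ and $\ln(1+x)$, but not for the cardinality satisfaction function. The proof has two steps. We first build an example in which values and costs may be chosen independently. Then we realize it with the given satisfaction function.

A \emph{template} consists of voters and projects, where each project $p$ has a set of supporters, a positive rational cost $c(p)$ and a positive rational value $v(p)$. An outcome of a template is a finite \emph{multiset} $W$ of projects. Its cost $c(W)$ is counted with multiplicities. So is the utility $u_i(W)$, which is the total value of the projects in $W$ that $i$ approves. A voter $i$ \emph{wants} a set $T$ if $u_i(T)>\alpha\,u_i(W)$. A non-empty set $T$ \emph{blocks} $W$ if at least $c(T)$ voters want it.

\begin{lemma}\label{lem:template}
For every integer $\alpha\ge1$, there is a template with some number $n_0$ of voters in which every unblocked outcome costs at least $(1+\frac1{196\alpha})\,n_0$.
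\end{lemma}

\begin{proof}
Let $L=9\alpha$ and let $M$ be a sufficiently large integer. The notation $o(\cdot)$ refers to $M\to\infty$ with $\alpha$ fixed, and all estimates are uniform in the outcome. Let
\[
m_j=M^{2(L-j)+3}\quad\text{for }j=1,\dots,L,\qquad\text{and}\qquad\nu=Mm_1 .
\]
We call the numbers $1,\dots,\nu$ \emph{cells}. For each $j$, we partition the cells into intervals of length $m_j$, the \emph{$j$-blocks}. Any two blocks are nested or disjoint.

Every cell $\omega$ has $L$ rows, and row $j$ consists of three voters $x_j^\omega$, $y_j^\omega$ and $z_j^\omega$. In addition, there are $\alpha\nu$ \emph{outsiders}. Hence $n_0=(3L+\alpha)\nu=28\alpha\nu$. For all cells $\omega$, rows $j$ and outsiders $a$, we have the following projects.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Project & Cost & Value & Supporters\\
\midrule
$B_j^\omega$ & $3$ & $2\alpha m_j$ & $x_j^\omega$, $y_j^\omega$, $z_j^\omega$\\
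$H_j^\omega$ & $3(L-j)+1$ & $m_j/M$ & $x_j^\omega$ and all voters in rows $j+1,\dots,L$ of $\omega$\\
$G$ & $(\alpha+\frac16)\nu$ & $M$ & all outsiders and all $y$-voters\\
$S_a^\omega$ & $1+\frac1\alpha$ & $1$ & $a$ and, for each $j$, all $z_j^{\omega'}$ with $\omega'$ in the $j$-block of $\omega$\\
$F_a$ & $1$ & $1/(2\alpha n_0)$ & $a$\\
\bottomrule
\end{tabular}
\end{center}

The idea is as follows. Buying all $B$-projects and all $F$-projects costs exactly $n_0$. But then outsiders and $z$-voters can block with $S$-projects, and preventing this is expensive. A cell can save money by skipping a $B$-project whose $z$-voter is served by $S$-projects. However, this leaves a $y$-voter with nothing. If many cells do so, we are forced to buy the overpriced project $G$.

Assume for a contradiction that $W$ is unblocked and that
\begin{equation}\label{eq:cheap}
c(W)<\Bigl(1+\frac1{196\alpha}\Bigr)n_0=\Bigl(3L+\alpha+\frac17\Bigr)\nu .
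\end{equation}
Let $\sigma\nu$ be the number of $S$-projects in $W$. By \eqref{eq:cheap}, $\sigma\le29\alpha$ and $W$ contains at most $29$ copies of $G$. Also, $W$ contains fewer than $2n_0$ $F$-projects, so these give each outsider a utility of less than $1/\alpha$.

\emph{Densities.} The \emph{density} of a block is the number of projects $S_a^\omega$ in $W$ with $\omega$ in the block, divided by the length of the block. Let $f_j(\omega)$ be the density of the $j$-block of $\omega$. Then $z_j^\omega$ gets utility $f_j(\omega)m_j$ from $S$-projects. For every $\lambda>0$, the inclusion-maximal blocks of density at least $\lambda$ are disjoint. This gives the usual maximal inequality
\begin{equation}\label{eq:maximal}
\bigl|\{\omega:\max\nolimits_jf_j(\omega)\ge\lambda\}\bigr|\le\sigma\nu/\lambda .
\end{equation}

\emph{Types of cells.} The \emph{expense} of $\omega$ is the total cost of the projects $B_j^\omega$ and $H_j^\omega$ in $W$. It is an integer. A cell is \emph{costly} if its expense is at least $3L+1$. A cell that is not costly is \emph{regular} if $W$ contains all of its $B$-projects. In that case, $W$ contains each of them once and contains none of the cell's $H$-projects. Each remaining cell is \emph{rich} if $\max_jf_j(\omega)\ge\sqrt M$, and \emph{skipping} otherwise. By \eqref{eq:maximal}, there are $o(\nu)$ rich cells.

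We claim that every skipping cell $\omega$ has three properties:
\begin{enumerate}
\item[(a)] one of its $y$-voters approves no project in $W$ except possibly $G$;
\item[(b)] $\max_jf_j(\omega)\ge2$;
\item[(c)] its expense is at least $3L-2$.
\end{enumerate}
We omit the superscript $\omega$. Let $j$ be the first row with $B_j\notin W$. For $h<j$, we have $H_h\notin W$, since $B_1,\dots,B_h$ and $H_h$ together cost $3L+1$. Hence $y_j$ satisfies (a). Moreover, $y_j$ has utility at most $29M$, and $x_j$ has utility at most $3Lm_j/M$. Both bounds are $o(m_j)$, so both voters want $\{B_j\}$. As $\{B_j\}$ does not block, $z_j$ does not want it. Her utility is $f_j(\omega)m_j$, which proves (b).

Suppose that $H_j\notin W$. Then $x_j$ has utility $0$. If $j<L$, every voter in a later row has utility at most
\[
3L\cdot2\alpha m_{j+1}+29M+\sqrt M\,m_{j+1}=o(m_j/M).
\]
So all supporters of $H_j$ want it, and it blocks. Hence $H_j\in W$, and the expense is at least $3(j-1)+3(L-j)+1=3L-2$. This proves (c).

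Let $\kappa\nu$ and $\tau\nu$ be the numbers of costly and skipping cells. By (c), the total expense of all cells is at least
\begin{equation}\label{eq:expense}
(3L+\kappa-2\tau-o(1))\,\nu .
\end{equation}

\emph{Case 1: $G\in W$.} By (b) and \eqref{eq:maximal}, we have $\sigma\ge2\tau$. Adding the cost of $G$ and of the $S$-projects to \eqref{eq:expense} gives $c(W)\ge(3L+\alpha+\frac16-o(1))\nu$. This contradicts \eqref{eq:cheap}.

\emph{Case 2: $G\notin W$.} An outsider who does not want $\{G\}$ approves at least $M/\alpha-1$ of the $S$-projects in $W$. So there are only $o(\nu)$ such outsiders. By (a), at least $\tau\nu$ of the $y$-voters want $\{G\}$. As $\{G\}$ does not block, $\tau\le\frac16+o(1)$.

Every outsider $a$ approves some project in $W$, since otherwise $\{F_a\}$ blocks. Each $S$-project and each $F$-project is approved by only one outsider. Hence these projects cost at least $(\alpha+\sigma/\alpha)\nu$ in total. Comparing with \eqref{eq:cheap} and \eqref{eq:expense}, we obtain
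\[
\kappa+\frac\sigma\alpha\le\frac17+2\tau+o(1)\le\frac{10}{21}+o(1).
\]
In particular, $\sigma\le\alpha/2$. So at least $\alpha\nu/2$ outsiders are \emph{free}, meaning that they approve no $S$-project in $W$.

Call a cell \emph{needy} if it is regular and $\max_jf_j(\omega)<\alpha$. By \eqref{eq:maximal}, the fraction of needy cells is at least
\[
1-\kappa-\tau-\frac\sigma\alpha-o(1)\ge\frac5{14}-o(1)\ge\frac13 .
\]
So some $1$-block $D$ contains at least $m_1/3$ needy cells. Let $T$ consist of $3\alpha^2$ projects $S_a^\omega$ for each $\omega\in D$, using a different free outsider $a$ for every project. There are enough free outsiders because $\nu=Mm_1$. We have $c(T)=3\alpha^2m_1+3\alpha m_1$.

The $3\alpha^2m_1$ chosen outsiders want $T$. If $\omega\in D$ is needy, then each $z_j^\omega$ has utility less than $2\alpha m_j+\alpha m_j=3\alpha m_j$ in $W$, and utility $3\alpha^2m_j$ in $T$. So at least $Lm_1/3=3\alpha m_1$ of the $z$-voters want $T$ as well. Hence $T$ blocks $W$, a contradiction.
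\end{proof}

To realize the template, we take many copies of it and merge each project across a suitable number of copies. This changes the cost of a project, and hence its value, but hardly changes its cost per supporter.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the template from Lemma~\ref{lem:template}, and write $c_0$ and $v_0$ for its costs and values. Let $\beta=1+\frac1{200\alpha}$ and $\beta'=1+\frac1{196\alpha}$, and fix $\rho>1$ with $\rho\beta<\beta'$. We will choose numbers $\lambda,\mu>0$ and, for each template project $p$, a positive integer $k_p$ and a cost $\gamma_p$ such that
\begin{equation}\label{eq:lift}
\gamma_p\le\mu\,k_p\,c_0(p)\le\rho\,\gamma_p .
\end{equation}
The PB instance has $J$ copies of the voters of the template and $d\ge0$ extra voters, so $n=Jn_0+d$. Its budget is $b=\beta\mu n$. For every template project $p$ and every set $Q$ of $k_p$ copies, there is a project $(p,Q)$ of cost $\gamma_p$. It is approved by the supporters of $p$ in the copies in $Q$, and possibly by extra voters. We make the choices so that $(p,Q)$ has value $\lambda v_0(p)$.
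\begin{itemize}
\item If $\sat$ is given by $g$, let $d=0$. The range of $g$ is an interval with unbounded ratios. So there is a $\lambda$ for which it contains all the numbers $\lambda v_0(p)$. Pick $\gamma_p$ with $g(\gamma_p)=\lambda v_0(p)$, and let $k_p=\lceil\gamma_p/(\mu c_0(p))\rceil$. Then \eqref{eq:lift} holds if $\mu$ is small enough.
\item If $\sat$ is the share, let $\mu=k_p=1$ and $\gamma_p=c_0(p)$. By rationality, we can pick $\lambda$ such that every $d_p=c_0(p)/(\lambda v_0(p))$ is an integer and at least $n_0$. Let $d=\max_pd_p$, and let so many extra voters approve $(p,Q)$ that it has exactly $d_p$ supporters.
\end{itemize}
None of these numbers depends on $J$. For large $J$, every project costs at most $b$.

Suppose that $\pi$ is in the $(\alpha,\beta)$-core. For each copy $e$, let $W_e$ be the multiset that contains $p$ once for every $(p,Q)\in\pi$ with $e\in Q$. The satisfaction of a voter in copy $e$ is $\lambda$ times her utility for $W_e$. By \eqref{eq:lift},
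\[
\sum_ec_0(W_e)=\sum_{(p,Q)\in\pi}k_p\,c_0(p)\le\frac{\rho\,c(\pi)}{\mu}\le\rho\beta(Jn_0+d).
\]

Let $k$ be the product of all $k_p$, and suppose that the same set $T$ blocks $W_e$ in $k$ different copies. For each $p\in T$, partition these copies into sets $Q$ of size $k_p$, and let $P$ consist of all the resulting projects $(p,Q)$. Then $c(P)\le\mu k\,c_0(T)$. The voters in these copies who want $T$ form a group $N$ with $|N|\ge k\,c_0(T)\ge c(P)/\mu$, that is, $|N|/n\ge\beta c(P)/b$. All of them satisfy $\sat_i(P)>\alpha\,\sat_i(\pi)$, which is impossible.

Hence, if the template has $\ell$ projects, $W_e$ is blocked in at most $k2^\ell$ copies. By Lemma~\ref{lem:template},
\[
(J-k2^\ell)\,\beta'n_0\le\rho\beta(Jn_0+d).
\]
Since $\rho\beta<\beta'$, this fails for large $J$. For such $J$, the $(\alpha,\beta)$-core is empty.
\end{proof}

Together, the three theorems give the trade-off announced in the introduction.

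\begin{corollary}
For every satisfaction function as in Theorem~\ref{thm:lower} and every real $\alpha\ge1$,
\[
1+\frac1{400\alpha}\le\beta^*(\alpha)\le1+\frac{39}{\alpha}.
\]
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} to $\lceil\alpha\rceil\le2\alpha$. For $\alpha\le13$, Theorem~\ref{thm:exact} gives $\beta^*(\alpha)\le4\le1+39/\alpha$. For $\alpha>13$, Theorem~\ref{thm:main} gives $\beta^*(\alpha)\le1+12/(\alpha-9)\le1+39/\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{ABCEFW17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2), 2017.

\bibitem[Banerjee et~al.(2023)]{BGHJMS23}
S.~Banerjee, V.~Gkatzelis, S.~Hossain, B.~Jin, E.~Micha, and N.~Shah.
Proportionally fair online allocation of public goods with predictions.
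In \emph{IJCAI}, 2023.

\bibitem[Becker et~al.(2026)]{BGP26}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem[Brill et~al.(2023)]{BFLMP23}
M.~Brill, S.~Forster, M.~Lackner, J.~Maly, and J.~Peters.
Proportionality in approval-based participatory budgeting.
In \emph{AAAI}, 2023.

\bibitem[Fain et~al.(2016)]{FGM16}
B.~Fain, A.~Goel, and K.~Munagala.
The core of the participatory budgeting problem.
In \emph{WINE}, 2016.

\bibitem[Fain et~al.(2018)]{FMS18}
B.~Fain, K.~Munagala, and N.~Shah.
Fair allocation of indivisible public goods.
In \emph{EC}, 2018.

\bibitem[Jiang et~al.(2020)]{JMW20}
Z.~Jiang, K.~Munagala, and K.~Wang.
Approximately stable committee selection.
In \emph{STOC}, 2020.

\bibitem[Lackner et~al.(2021)]{LMR21}
M.~Lackner, J.~Maly, and S.~Rey.
Fairness in long-term participatory budgeting.
In \emph{IJCAI}, 2021.

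\bibitem[Lin and Wang(2026)]{LiWa26}
Lin and C.~Wang.
Sequential Phragm\'en guarantees 2-approximate core stability.
2026. Cited as reported by Becker et al.\ (2026).

\bibitem[Maly(2023)]{Maly23}
J.~Maly.
The core of an approval-based PB instance can be empty for nearly all cost-based satisfaction functions and for the share.
arXiv:2311.06132, 2023.

\bibitem[Munagala et~al.(2022)]{MSWW22}
K.~Munagala, Y.~Shen, K.~Wang, and Z.~Wang.
Approximate core for committee selection via multilinear extension and market clearing.
In \emph{SODA}, 2022.

\bibitem[Peters and Skowron(2020)]{PeSk20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{EC}, 2020.

\bibitem[Peters et~al.(2021)]{PPS21}
D.~Peters, G.~Pierczy\'nski, and P.~Skowron.
Proportional participatory budgeting with additive utilities.
In \emph{NeurIPS}, 2021.

\bibitem[Rey et~al.(2023)]{Survey}
S.~Rey, F.~Schmidt, and J.~Maly.
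The (computational) social choice take on indivisible participatory budgeting.
arXiv:2303.00621, 2023.

\bibitem[Skowron(2026)]{Sko26}
P.~Skowron.
Core up-to-one for participatory budgeting with additive utilities.
arXiv:2609.15928, 2026.

\bibitem[Song and Nguyen(2026)]{SoNg26}
H.~Song and T.~Nguyen.
Ordinal Lindahl equilibrium for voting.
arXiv:2603.04312, 2026.

\bibitem[Talmon and Faliszewski(2019)]{TaFa19}
N.~Talmon and P.~Faliszewski.
A framework for approval-based budgeting methods.
In \emph{AAAI}, 2019.

\end{thebibliography}

\end{document}
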